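\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{define}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\hn}{\hat{\nabla}}
\newcommand{\DLR}{\mathit{DLR}}
\newcommand{\SLR}{\mathit{SLR}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\leos}[1]{\overset{#1}{\le}}

\title{Dynamic Local Regret in Event-Driven Online Vertical Federated Learning:
A Counterexample and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

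\begin{abstract}
Event-driven online vertical federated learning trains a split model on a data stream while only some of the clients update in each round.
The main theorem of \citet{wang2025event} bounds the dynamic local regret (DLR) of this method and yields the rate $\mathcal{O}(T^{3/4})$.
We set out to simplify its proof, but the theorem is false as stated: a slowly translated sine function satisfies all of its assumptions and produces linear regret.
We therefore determine the worst-case DLR exactly.
The argument takes a few lines, proves the published inequality for every choice of parameters at which it is true, and refutes it for every other choice.
We then give short proofs of two repairs.
If past losses are re-evaluated at the current model, the published inequality holds in a stronger form.
If the algorithm and the regret are left unchanged, the rate $\mathcal{O}(T^{3/4})$ holds under a drift budget and a restriction on the window length.
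\end{abstract}

\section{Introduction}

In Vertical Federated Learning (VFL), a server holds the labels and each of $M$ clients holds a part of the features.
\citet{wang2025event} introduced an online version in which an event activates client $m$ with probability $p_m$.
Every participant stores its last $l$ gradients, and an active participant moves along their weighted average.
The performance measure is the dynamic local regret of \citet{aydore2019dynamic}.
Consider $L$-smooth losses bounded by $D$, with gradients bounded by $\mG$ and gradient noise of variance at most $\sigma^2$.
Theorem~1 of \citet{wang2025event} asserts that, for a constant learning rate $\eta$ and a decay factor $\alpha\to1^-$,
\begin{align}\label{eq:claim}
 \DLR_l(T)\ \le\ B\ \triangleq\
 \frac{T}{Wp_{\min}}\left(\frac{8D}{\eta}+2L\eta\,p_{\max}\sigma^2\right)
 +2TL\eta\,\frac{p_{\max}}{p_{\min}}\mG^2,
\end{align}
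where $W=\sum_{i=0}^{l-1}\alpha^i$ and the regret is understood in expectation.
Their Corollary~1 takes $l=T^{1/2}$ and $\eta=T^{-1/4}$ to obtain $\mathcal{O}(T^{3/4})$.

\textbf{Both statements are false, so no proof at full strength exists.}
The DLR evaluates each loss at one point only, namely the model of the round in which that loss arrives.
If the loss slides along with the learner, the learner meets the same nonzero gradient in every round, and averaging over a window changes nothing.

Our contributions are as follows.
\begin{itemize}[topsep=2pt,leftmargin=12pt]
 \item We compute the worst-case DLR exactly, which decides Eq.~\ref{eq:claim} for all values of the parameters (Theorem~\ref{theo:exact}). The proof needs no descent recursion and no estimate of the noise or of the missing gradients.
 \item We prove Eq.~\ref{eq:claim}, with smaller constants and without the $\mG^2$ term, when both the update and the regret evaluate the window at the current model (Theorem~\ref{theo:static}).
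 \item We bound the original regret of the original algorithm in terms of the drift of the losses (Theorem~\ref{theo:drift}). Examples show that the dependence on drift, activation and window length is needed.
\end{itemize}

\paragraph{Notation}
We write $\theta=[w_0,w_1,\dots,w_M]$ for the parameters of all participants, with block $0$ belonging to the server.
For a positive semidefinite matrix $Q$, let $\norm{v}_Q^2=\ip{v}{Qv}$.
The symbol $\E_t$ denotes expectation given everything that precedes round $t$.
Losses and gradients with index $t\le0$ are zero.

\section{Related work: online VFL and local regret}

\paragraph{Online VFL}
\citet{wang2023online} studied online VFL with convex losses and synchronous clients.
\citet{wang2025event} added partial activation and non-convex losses.
The model, the assumptions and the buffered update below are theirs, and the re-evaluated update is their static baseline with exponential weights.

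\paragraph{Local regret}
\citet{hazan2017efficient} defined local regret by evaluating a window of losses at the current iterate, and proved an $\mathcal{O}(T/l)$ bound with stochastic gradients.
Our Theorem~\ref{theo:static} is their descent-and-telescoping argument, with weights and a random choice of blocks added.
\citet{aydore2019dynamic} evaluated each loss at its own iterate instead and claimed a bound of the same order.
Our counterexample also applies to that claim (Remark~\ref{rem:gap}).
We know of no earlier report that it or Eq.~\ref{eq:claim} fails.
Without a window, impossibility results are known: \citet{guan2024hardness} proved lower bounds and showed that online gradient descent matches them, and \citet{hallak2026stationarity} forced linear regret by fitting each loss to the current iterate.
Our lower bound uses the latter device, together with the observation that all the gradients can be made equal.

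\paragraph{Stale gradients and drift}
The proof of Theorem~\ref{theo:drift} adapts the virtual iterates of \citet{mania2017perturbed} and \citet{stich2020error}, including the latter's splitting of the pending update into a mean part and a noise part.
The extra step here handles the activation mask, which acts once when a gradient is stored and again when it is applied.
We measure drift by a variation budget, following \citet{besbes2015non}.

\section{Method}

\subsection{Problem definition}

In round $t$, client $m$ maps its features $x_m^t$ to an embedding $h_m(w_m;x_m^t)$, and the server combines the embeddings with the label $y^t$.
The resulting loss is
\begin{align}
 f^t(\theta)=f\big(w_0,h_1(w_1;x_1^t),\dots,h_M(w_M;x_M^t);y^t\big).
\end{align}
The stream is fixed before the run starts.
Let $\theta^t$ be the model in round $t$ and let $g_t=\nabla f^t(\theta^t)$.
For $0<\alpha\le1$, the window weights $a_i=\alpha^i/W$, $0\le i<l$, are non-increasing and sum to one.

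\begin{define}
\textbf{Dynamic local regret:}
\begin{align}
 \DLR_l(T)\triangleq\sum_{t=1}^T\Big\|\sum_{i=0}^{l-1}a_i\,g_{t-i}\Big\|^2 .
\end{align}
\end{define}
The inner sum is the vector called $\nabla S_{t,l,\alpha}$ by \citet[Eqs.~4 and~5]{wang2025event} and by \citet{aydore2019dynamic}.

\begin{define}
\textbf{Static local regret:} With $F_t(\theta)=\sum_{i=0}^{l-1}a_if^{t-i}(\theta)$,
\begin{align}
 \SLR_l(T)\triangleq\sum_{t=1}^T\norm{\nabla F_t(\theta^t)}^2 .
\end{align}
\end{define}

\subsection{Event-driven updates}

Let $\Gamma_t$ be the coordinate projection onto the blocks of the server and of the clients that are active in round $t$.

\paragraph{Buffered update}
A passive client stores a zero gradient and does not move.
Algorithm~1 of \citet{wang2025event} is therefore
\begin{align}\label{eq:buffered}
 \theta^{t+1}=\theta^t-\eta\,\Gamma_t\sum_{i=0}^{l-1}a_i\,u_{t-i},
 \qquad u_t=\Gamma_t\hn f^t(\theta^t),
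\end{align}
where $\hn$ denotes a stochastic gradient.

\paragraph{Re-evaluated update}
The alternative recomputes the whole window at the current model:
\begin{align}\label{eq:fresh}
 \theta^{t+1}=\theta^t-\eta\,\Gamma_t\sum_{i=0}^{l-1}a_i\,\hn f^{t-i}(\theta^t).
\end{align}
With uniform weights, this is the baseline in their Appendix~C.3.

\section{Regret analysis}

\subsection{Assumption}

We keep the five assumptions of \citet{wang2025event}.
Each is required for all $t$, $\theta$ and $\theta'$.

\begin{assumption}\label{as:first}
\textbf{Lipschitz gradient:} $\norm{\nabla f^t(\theta)-\nabla f^t(\theta')}\le L\norm{\theta-\theta'}$.
\end{assumption}
\begin{assumption}
\textbf{Unbiased gradient:} $\E\,\hn f^t(\theta)=\nabla f^t(\theta)$.
\end{assumption}
\begin{assumption}
\textbf{Bounded variance:} $\E\|\hn f^t(\theta)-\nabla f^t(\theta)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}
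\textbf{Bounded gradient:} $\norm{\nabla f^t(\theta)}\le\mG$.
\end{assumption}
\begin{assumption}\label{as:last}
\textbf{Bounded loss:} $|f^t(\theta)|<D$.
\end{assumption}

We also spell out the probability model that their proof leaves implicit.
Each gradient call uses fresh randomness.
The mask $\Gamma_t$ is independent of the past and of the gradient noise, and it contains client $m$ with probability $p_m>0$.
The server counts as a participant with $p_0=1$, as it does in their proof, where its variance term carries the factor $p_{\max}$.
Thus $p_{\max}=1$, and $P\triangleq\E\,\Gamma_t$ satisfies $p_{\min}I\preceq P\preceq I$.
Taking $p_{\max}$ over the clients alone would only decrease $B$, and would affect neither Theorem~\ref{theo:exact} nor the counterexamples.

The one fact about smooth functions that we use is Taylor's bound
\begin{align}\label{eq:taylor}
 \big|f(\theta+v)-f(\theta)-\ip{\nabla f(\theta)}{v}\big|\le\tfrac L2\norm{v}^2,
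\end{align}
which holds whenever $\nabla f$ is $L$-Lipschitz.

\subsection{Theorem}

Let $c_t=\sum_{0\le i<\min\{t,l\}}a_i$ and $N_T=\sum_{t=1}^Tc_t^2$.
Since $c_t=1$ for $t\ge l$, we have $T-l+1\le N_T\le T$.

\begin{theo}\label{theo:exact}
\textbf{Exact worst-case dynamic local regret:}
Fix $L,\mG,D,\eta>0$, $\sigma\ge0$, $l$, $T$, $\alpha$ and the activation probabilities.
Over all problems satisfying Assumptions~\ref{as:first}--\ref{as:last}, the buffered update has
\begin{align}\label{eq:exact}
 \sup\ \E\,\DLR_l(T)=\min\{\mG^2,2LD\}\,N_T .
\end{align}
The same holds for the regret in the limit $\alpha\to1^-$, with $N_T$ evaluated at $\alpha=1$.
Hence Eq.~\ref{eq:claim} is valid for all such problems if and only if $\min\{\mG^2,2LD\}N_T\le B$.
\end{theo}

\begin{remark}
In particular, Eq.~\ref{eq:claim} is true when $L\eta Wp_{\min}\le4$ and when $L\eta\ge\frac12$.
The upper bound in Eq.~\ref{eq:exact} holds for every sequence of models.
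So wherever Eq.~\ref{eq:claim} is true, it is also true for a learner that never moves.
\end{remark}

\begin{coro}\label{coro:false}
\textbf{Counterexample:}
Let $\alpha\to1^-$, let $w_0$ be a scalar with $w_0^1=0$, and use exact gradients of
\begin{align}\label{eq:sine}
 f^t(\theta)=\sin(w_0-y^t),\qquad y^1=0,\qquad y^{t+1}=y^t-\eta\min\{t/l,1\}.
\end{align}
The assumptions hold with $L=\mG=1$, $D=2$ and $\sigma=0$, and the buffered update has $\DLR_l(T)\ge T-l+1$.
For $l=T^{1/2}$ and $\eta=T^{-1/4}$ this is linear in $T$, whereas $B=18\,T^{3/4}/p_{\min}$.
\end{coro}

For example, with all clients active, $T=160000$, $l=400$ and $\eta=0.05$, the regret is at least $159601$ and $B=144000$.

\begin{remark}\label{rem:gap}
The decisive error in Appendix~A of \citet{wang2025event} is the passage to the limit $\alpha\to1^-$, where the expression
\[
 \frac{2(1-\alpha^l)}{1-\alpha}+(1+\alpha^{l-1})+\frac{(1-\alpha^{l-1})(1+\alpha)}{1-\alpha}
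\]
is replaced by $4$.
It equals $4W$, and this cancels the factor $1/W$ on which sublinearity depends.
The step is attributed to Theorem~3.4 of \citet{aydore2019dynamic}, which fails on the same example.
For Eq.~\ref{eq:sine} with $\eta=1$, that theorem gives $\DLR_l(T)\le8T/l$, which is false at $l=16$, $T=32$.
\end{remark}

The published proof treats the window as a single function of the current model.
That function is $F_t$, and using it in both the update and the regret gives a correct statement with no further condition on the losses.

\begin{theo}\label{theo:static}
\textbf{Static local regret bound:}
Under Assumptions~\ref{as:first}--\ref{as:last}, for every $\alpha\in(0,1]$ and $\eta\le1/L$, the re-evaluated update satisfies
\begin{align}\label{eq:static}
 \E\,\SLR_l(T)\le\frac{T}{Wp_{\min}}\left(\frac{4D}{\eta}+L\eta\sigma^2\right).
\end{align}
Moreover, $\E\,\SLR_l(T)\le B$ for every $\eta>0$.
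\end{theo}

Re-evaluation costs $l$ gradients per round.
To keep the buffered update and the DLR, we restrict the drift
\[
 V_T\triangleq\sum_{t=1}^{T-1}\sup_\theta|f^{t+1}(\theta)-f^t(\theta)| .
\]

\begin{theo}\label{theo:drift}
\textbf{Dynamic local regret bound under limited drift:}
Under Assumptions~\ref{as:first}--\ref{as:last}, for every $\alpha\in(0,1]$ and $L\eta l\le\frac12$, the buffered update satisfies
\begin{align}\label{eq:drift}
 \E\,\DLR_l(T)\le\sum_{t=1}^T\E\norm{g_t}^2
 \le\frac1{p_{\min}^2}\left(\frac{8D+4V_T}{\eta}+10\,TL\eta\,(\mG^2+\sigma^2)\right).
\end{align}
\end{theo}

\begin{coro}\label{coro:rate}
The buffered update has $\E\,\DLR_l(T)=\mathcal{O}(T^{3/4})$ in each of the following cases:
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
 \item $\eta=T^{-1/4}$, $l\le T^{1/4}/(2L)$ and $V_T=\mathcal{O}(T^{1/2})$;
 \item $l=T^{1/2}$, $\eta=T^{-1/2}/(2L)$ and $V_T=\mathcal{O}(T^{1/4})$.
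\end{enumerate}
\end{coro}

\begin{remark}
The term $V_T/\eta$ is needed, because Eq.~\ref{eq:sine} has $V_T\le\eta T$ and regret at least $T/2$ when $T\ge2l$.
Appendix~\ref{app:examples} shows that the factor $p_{\min}^{-2}$ and a bound on $L\eta l$ are needed as well.
It also shows that Eq.~\ref{eq:claim} can fail for a loss that never changes, and that re-evaluating in only the update or only the regret is not enough.
\end{remark}

Theorems~\ref{theo:exact}, \ref{theo:static} and~\ref{theo:drift} are proved in Appendices~\ref{app:exact}, \ref{app:static} and~\ref{app:drift}.
The three proofs are independent of one another.

\section{Limitations}

Theorems~\ref{theo:static} and~\ref{theo:drift} replace the published theorem and do not prove it.
The first changes the update and the regret, and the second adds hypotheses.
Both require activation to be independent of the gradient noise, which can fail when a random sample triggers the event.
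Our examples are worst-case constructions, and they do not contradict the experiments of \citet{wang2025event}.
We make no claim about their separate result for convex losses.

\section{Conclusion}

Under the published assumptions, the worst-case DLR of event-driven online VFL is $\min\{\mG^2,2LD\}$ per round once the window is full, whatever the learning rate.
This settles exactly when Eq.~\ref{eq:claim} holds.
A sublinear rate can be recovered either by re-evaluating the window or by limiting drift and staleness, and each route needs a single descent inequality.

\appendix

\section{Regret analysis: the worst case}\label{app:exact}

\textit{Proof of Theorem~\ref{theo:exact}:}
Let $K=\min\{\mG^2,2LD\}$.

\emph{Upper bound.}
Applying Eq.~\ref{eq:taylor} with $v=\pm g_t/L$ gives
\[
 \norm{g_t}^2/L\le f^t(\theta^t+g_t/L)-f^t(\theta^t-g_t/L)\le2D .
\]
Hence $\norm{g_t}^2\le K$ for all $t$.
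By the triangle inequality, the $t$-th term of the DLR is at most $Kc_t^2$.

\emph{Lower bound.}
Fix $0<c<\sqrt K$ and let $\varphi(s)=\int_0^s\max\{c-L|r|,0\}\,dr$.
Then $\varphi'$ is $L$-Lipschitz, $|\varphi'|\le\varphi'(0)=c<\mG$ and $|\varphi|\le c^2/(2L)<D$.
Take a scalar $w_0$, exact gradients, and
\[
 f^t(\theta)=\varphi(w_0-y^t),\qquad y^1=w_0^1,\qquad y^{t+1}=y^t-\eta\,c\,c_t .
\]
These labels are fixed in advance.
If $w_0^s=y^s$ for all $s\le t$, then all server gradients so far equal $c$, so $w_0^{t+1}=w_0^t-\eta\,c\,c_t=y^{t+1}$.
By induction, $g_t=[c,0,\dots,0]$ in every round, whichever clients are active.
Thus $\DLR_l(T)=c^2N_T$, and we let $c\to\sqrt K$.

\emph{The limit $\alpha\to1^-$.}
The upper bound is continuous in $\alpha$.
For the lower bound, keep the stream built for $\alpha=1$.
The first $T$ iterates on this stream, and hence the regret, are continuous in $\alpha$.
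\hfill$\square$

\medskip\noindent
\textit{Proof of Corollary~\ref{coro:false}:}
The induction and the continuity argument apply verbatim to $\varphi=\sin$ and $c=1$, and give $\DLR_l(T)=N_T$.
With $W=l=T^{1/2}$ and $\eta=T^{-1/4}$, the two terms of $B$ are $16\,T^{3/4}/p_{\min}$ and $2\,T^{3/4}/p_{\min}$.
\hfill$\blacksquare$

\section{Regret analysis: the re-evaluated update}\label{app:static}

\textit{Proof of Theorem~\ref{theo:static}:}
Given the past, the sum in Eq.~\ref{eq:fresh} has mean $\nabla F_t(\theta^t)$ and variance at most $\sigma^2\sum_ia_i^2\le\sigma^2/W$.
Therefore
\begin{align}\label{eq:static-step}
 \E_tF_t(\theta^{t+1})-F_t(\theta^t)
 &\leos{1)}-\eta\norm{\nabla F_t(\theta^t)}_P^2
   +\frac{L\eta^2}{2}\left(\norm{\nabla F_t(\theta^t)}_P^2+\frac{\sigma^2}{W}\right)\nonumber\\
 &\leos{2)}-\frac{\eta\,p_{\min}}{2}\norm{\nabla F_t(\theta^t)}^2+\frac{L\eta^2\sigma^2}{2W},
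\end{align}
where 1) uses Eq.~\ref{eq:taylor} for $F_t$ and the independence of $\Gamma_t=\Gamma_t^2$, and 2) uses $L\eta\le1$ and $P\succeq p_{\min}I$.

Now collect the occurrences of one loss $f^s$ in $\sum_{t=1}^T[F_t(\theta^t)-F_t(\theta^{t+1})]$.
With $k=\min\{l-1,T-s\}$, they add up to
\[
 a_0f^s(\theta^s)-\sum_{i=1}^{k}(a_{i-1}-a_i)f^s(\theta^{s+i})-a_kf^s(\theta^{s+k+1})
 \le2a_0D=\frac{2D}{W},
\]
because the weights are non-increasing.
The whole sum is thus at most $2DT/W$.
Taking expectations in Eq.~\ref{eq:static-step} and summing over $t$ proves Eq.~\ref{eq:static}, whose right side is at most $B$.
If $\eta>1/L$, then $\SLR_l(T)\le T\mG^2\le B$ directly.
\hfill$\square$

\section{Regret analysis: the buffered update under limited drift}\label{app:drift}

\textit{Proof of Theorem~\ref{theo:drift}:}
The first inequality in Eq.~\ref{eq:drift} follows from the convexity of $\norm{\cdot}^2$.
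For the second, put $H^2=\mG^2+\sigma^2$ and $R=\sum_{t=1}^T\E\norm{Pg_t}^2$.
Note that $\E_tu_t=Pg_t$ and $\E\norm{u_t}^2\le H^2$.

We add to $\theta^t$ the expected displacement that is still waiting in the buffers:
\[
 z_t=\theta^t-\eta Pe_t,\qquad
 e_t=\sum_{j=1}^{l-1}b_ju_{t-j},\qquad
 b_j=\sum_{i=j}^{l-1}a_i\le1 .
\]
With $r_t=\sum_{j=1}^{l-1}a_ju_{t-j}$, we have $\theta^{t+1}-\theta^t=-\eta(a_0u_t+\Gamma_tr_t)$ and $e_{t+1}-e_t=(1-a_0)u_t-r_t$.
Hence
\[
 z_{t+1}=z_t-\eta d_t,\qquad d_t=\big(a_0I+(1-a_0)P\big)u_t+(\Gamma_t-P)r_t .
\]
Each summand of $d_t$ has second moment at most $H^2$, so $\E\norm{d_t}^2\le4H^2$.
The vectors $z_t$ and $r_t$ are determined before round $t$.
Thus $\E_td_t=Qg_t$, where $Q=a_0P+(1-a_0)P^2$ satisfies $P^2\preceq Q\preceq I$.
It follows that
\begin{align}\label{eq:drift-step}
 \E\big[f^t(z_{t+1})-f^t(z_t)\big]
 &\leos{1)}-\eta\,\E\ip{\nabla f^t(z_t)}{Qg_t}+2L\eta^2H^2\nonumber\\
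 &\leos{2)}-\frac\eta2\E\norm{Pg_t}^2+\frac{L^2\eta^3}{2}\E\norm{e_t}^2+2L\eta^2H^2,
\end{align}
where 1) is Eq.~\ref{eq:taylor}, and 2) uses $2\ip{v}{Qg}\ge\norm{g}_Q^2-\norm{v-g}_Q^2$ and $\norm{\nabla f^t(z_t)-g_t}\le L\eta\norm{e_t}$.

To bound $e_t$, split each $u_s$ into $Pg_s$ and $u_s-Pg_s$.
The second parts are martingale differences with second moments at most $H^2$.
Their orthogonality and the Cauchy--Schwarz inequality give
\[
 \E\norm{e_t}^2\le2l\sum_{j=1}^{l-1}\E\norm{Pg_{t-j}}^2+2lH^2,
 \qquad\text{so}\qquad
 \sum_{t=1}^T\E\norm{e_t}^2\le2l^2R+2lTH^2 .
\]
Telescoping gives $\sum_{t=1}^T[f^t(z_t)-f^t(z_{t+1})]\le2D+V_T$.
Summing Eq.~\ref{eq:drift-step} and using $L\eta l\le\frac12$, we obtain
\[
 \frac\eta2R\le2D+V_T+\eta(L\eta l)^2R+(L\eta l+2)\,TL\eta^2H^2
 \le2D+V_T+\frac\eta4R+\frac52TL\eta^2H^2 .
\]
Thus $R\le(8D+4V_T)/\eta+10\,TL\eta H^2$, and $\norm{Pg_t}\ge p_{\min}\norm{g_t}$ finishes the proof.
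\hfill$\square$

\medskip\noindent
\textit{Proof of Corollary~\ref{coro:rate}:}
In both cases $L\eta l\le\frac12$, and both $(1+V_T)/\eta$ and $T\eta$ are $\mathcal{O}(T^{3/4})$.
\hfill$\blacksquare$

\section{Extra examples}\label{app:examples}

None of the proofs above depends on this appendix.
Throughout it, $\alpha=1$, gradients are exact, there is one client with scalar embedding $h_1=w_1$, and $L$, $\mG$, $D$ are absolute constants.
By continuity, the lower bounds also hold as $\alpha\to1^-$.

\subsection{Rare activation with a fixed loss}

\begin{prop}
Let $f^t(\theta)=\sin w_1$ for all $t\ge1$, with $w_1^1=0$ and $p_1=p$.
If $l\ge1/p$ and $2l\le T\le1/(4\eta p^2)$, then the buffered update has $\E\,\DLR_l(T)\ge T/8$.
\end{prop}

\noindent\textit{Proof:}
An old gradient is applied only if the client was active when it arose and is active now.
Hence $\E|w_1^{t+1}-w_1^t|\le\frac\eta l\big(p+(l-1)p^2\big)\le2\eta p^2$.
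For $t\le T$, this gives $\E\cos w_1^t\ge1-\E|w_1^t|\ge\frac12$.
By Jensen's inequality, each term of the DLR with $t\ge l$ has expectation at least $\frac14$.
\hfill$\square$

\medskip
Let $k$ be even and $p=1/k$, with $L=\mG=1$ and $D=2$.
For $\eta=k^{-2}$ and $T=2l=k^4/4$, we get $B=130\,T/k$.
So Eq.~\ref{eq:claim} fails for $k>1040$, although $V_T=0$.
For $\eta=k^{-3}$, $l=k$ and $T=k^5/4$, Theorem~\ref{theo:drift} applies and its right side is $(64+10/k)T$.
So the factor $p_{\min}^{-2}$ in Eq.~\ref{eq:drift} cannot be replaced by one of smaller order.

\subsection{A long window with little drift}

\begin{prop}
If $\eta l\ge\pi^2$, there is a stream that is constant from round $l$ on, and an initial point, for which the buffered update has $\DLR_l(T)\ge\frac4{\pi^2}(T-l+1)$.
\end{prop}

\noindent\textit{Proof:}
The losses depend only on $w_0\in\mathbb{R}^2=\mathbb{C}$.
Let $\zeta=e^{\mathrm{i}\pi/l}$ and $\rho=2\eta/(l|1-\zeta|^2)$.
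Since $|1-\zeta|\le\pi/l$, we have $\rho\ge2$.
Put $q_t=\rho\zeta^t$ for $t\ge l$, and define $q_t=q_{t+1}+\frac\eta l\sum_{s=1}^t\zeta^s$ backwards for $t<l$.
Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi'(0)=1$, and set
\[
 f^t=\sin\ip{\zeta^t}{w_0-q_t}\quad(t<l),\qquad
 f^t=\psi(|w_0|-\rho)\quad(t\ge l),
\]
where the inner product is that of $\mathbb{R}^2$.
The second function vanishes for $|w_0|<1$, so all values, gradients and Hessians are bounded by absolute constants.
In both cases $\nabla f^t(q_t)=\zeta^t$.
For $t\ge l$,
\[
 v_t\triangleq\frac1l\sum_{j=0}^{l-1}\zeta^{t-j}=\frac{2\zeta^t}{l(1-\zeta^{-1})},
 \qquad -\eta v_t=\rho\zeta^t(\zeta-1)=q_{t+1}-q_t .
\]
Starting from $w_0^1=q_1$, induction gives $w_0^t=q_t$ for all $t$.
Finally, $|v_t|\ge2/\pi$.
\hfill$\square$

\medskip
Here $V_T\le2Dl$.
So the published choice $l=T^{1/2}$, $\eta=T^{-1/4}$ can give linear regret even under the drift budget of Corollary~\ref{coro:rate}(a).

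\subsection{Re-evaluating on one side only}

\begin{prop}
For all $\eta$, $l$ and $T$, there is a stream on which the re-evaluated update has $\DLR_l(T)\ge T-l+1$, and a stream on which the buffered update has $\SLR_l(T)\ge(T-l+1)/2$.
\end{prop}

\noindent\textit{Proof:}
For the first claim, take $f^t=\sin(w_0-y^t)$.
The iterate $w_0^t$ is a deterministic function of $y^1,\dots,y^{t-1}$, so we can define $y^t=w_0^t$ recursively in advance.
Then $g_t=[1,0]$ for every $t$.

For the second claim, start at $\theta^1=0$, take the labels of Eq.~\ref{eq:sine}, and let
\[
 f^t=\sin(w_0-y^t)+\big(1-\cos(w_0-y^t)\big)\sin w_1 .
\]
On the line $w_1=0$, we have $\nabla f^s=[\cos(w_0-y^s),\,1-\cos(w_0-y^s)]$.
The induction of Appendix~\ref{app:exact} therefore gives $\theta^t=[y^t,0]$.
For $t\ge l$, the two coordinates of $\nabla F_t(\theta^t)$ sum to $1$, so its squared norm is at least $\frac12$.
\hfill$\square$

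\end{document}
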